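\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\te}{\theta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathcal I}
\newcommand{\sS}{\mathcal S}
\newcommand{\aA}{\mathcal A}
\newcommand{\bB}{\mathfrak b}
\newcommand{\PP}{\mathsf P}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem*{mta}{Theorem A}
\newtheorem*{mtb}{Theorem B}
\newtheorem*{mtc}{Theorem C}
\newtheorem*{mtd}{Theorem D}
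\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp criterion for controllability and observability of 3D primitive equations heated through finitely many Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the viscous 3D primitive equations on the torus, with a control or a noise that enters only the temperature equation, through both phases of a finite set of Fourier modes. In the absence of source terms, four properties are shown to be equivalent: (i)~the heated wave vectors generate $\Z^3$; (ii)~the system is approximately controllable in every Sobolev norm; (iii)~under a Haar or white noise in these modes, its linearization is almost surely approximately controllable; (iv)~for almost every known realization of this noise, any one non-zero linear measurement of the temperature, recorded on an arbitrarily short time interval, determines the whole solution. The smallest possible number of real modes is five.

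Condition (i) remains sufficient for smooth source terms (analytic ones in the case of (iv)). The record of a single thermometer then determines also the viscosities, the diffusivities, the Coriolis frequency, and the source terms. If the realization of the $d$-dimensional noise is unknown, $d+1$ suitably placed thermometers determine the solution and the coefficients. For zero sources and a bounded Haar noise whose density is positive at the origin, (i) implies exponential mixing.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

The {\it 3D primitive equations} (PEs) describe the ocean and the atmosphere at scales where the vertical balance of forces is hydrostatic. In the formulation going back to Lions, Temam, and Wang~\cite{LTW}, they read
\begin{gather}
\p_t v+L_1v+\lag v,\nabla\rag v+w\,\p_zv+fv^\bot+\nabla p=h_1,\label{0.1}\\
\p_zp+\te=0,\qquad \diver v+\p_zw=0,\\
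\p_t\te+L_2\te+\lag v,\nabla\rag\te+w\,\p_z\te=h_2+\eta.\label{0.3}
\end{gather}
Here $(x,z)\in\T^2\times\T$ with $\T=\R/2\pi\Z$, the operators $\nabla,\diver,\Delta$ act on $x$, and $L_i=-\nu_i\Delta-\mu_i\p_{zz}$ with $\nu_i,\mu_i>0$. The Coriolis frequency $f$ is any real number. The horizontal velocity $v$, the pressure $p$, and $h_1$ are even in $z$, whereas the vertical velocity $w$, the temperature $\te$, and $h_2,\eta$ are odd. The physical domain is thus $\Omega=\T^2\times(0,\pi)$. The state of the system is $u=(v,\te)$, the source $h=(h_1,h_2)$ does not depend on time, and the heating $\eta$ is a control or a noise. Strong solutions exist globally by the work of Cao and Titi~\cite{CT} and, in the periodic case, Petcu~\cite{Pet}. The phase spaces $H^s$ and $V=H^1$ are recalled in Section~\ref{S1}.

Boulvard, Gao, and Nersesyan~\cite{BGN} found ten temperature modes through which the PEs are approximately controllable in $L^2$. With the same modes, they proved controllability of the linearized system and exponential mixing. To get controllability in $H^1$, they added six velocity modes. They also asked for a necessary and sufficient condition on the controlled modes, like those known for the Navier--Stokes (NS) system. We answer this question for temperature modes, and we show that the same condition decides whether the state can be recovered from any single temperature measurement.

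Let $\KK\subset\Z^2\times\N$ be finite and non-empty, and let $\eta$ take values in
\begin{equation}\label{0.4}
\HH=\operatorname{span}\{\cos\lag k,x\rag\sin nz,\ \sin\lag k,x\rag\sin nz:\ (k,n)\in\KK\},\qquad d=\dim\HH.
\end{equation}
We call $\KK$ {\it generating} if the vectors $(\pm k,n)$ with $(k,n)\in\KK$ generate the group $\Z^3$.

\begin{mta}
Let $\KK$ be generating and $h$ smooth. For any $T,\e>0$, $s\ge0$, $u_0\in V$, and $u_1\in H^s$, there is $\eta\in L^\infty([0,T],\HH)$ such that the solution of \eqref{0.1}--\eqref{0.3} issued from $u_0$ satisfies $\|u(T)-u_1\|_{H^s}<\e$.
\end{mta}

Let $\imath=(1,0)$ and $\jmath=(0,1)$. The set $\{(\imath,1),(\jmath,1),(0,1)\}$ is generating, with $d=5$. No smaller $d$ is possible: two non-parallel vectors $k$ are needed, and these two modes alone generate only even multiples of $(0,0,1)$ on the vertical axis. The set $\{(\imath,1),(\jmath,1),(\imath+\jmath,1)\}$ is generating although it supplies no net heat at any height. So is $\{(k,n),(k+\imath,n),(k+\jmath,n),(k,n+1)\}$, however large $k$ and $n$ may be.

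Control of fluids through a few modes began with Agrachev and Sarychev \cite{AS5,AS6}. Lattice criteria for the 2D NS system are given in their papers and by Hairer and Mattingly~\cite{HM}, and for the 3D NS system by Nersesyan~\cite{Ner}. Forcing through the temperature alone was studied for the 2D Boussinesq system in \cite{FGRT,GHM,NR}. Recently, Lin, Liu, and Lu~\cite{LLL} treated the isothermal PEs forced in the {\it velocity}, for which they give a sufficient saturation condition and the minimal number of forcing directions.

To state the next results, let $\{\varphi_i\}$ be an orthonormal basis of $\HH$, and let
\begin{equation}\label{0.5}
\eta(t)=\sum_{i=1}^d b_i\,\eta^i(t)\varphi_i,\qquad b_i\ne0.
\end{equation}
The $\eta^i$ are either independent white noises or independent {\it Haar noises}
\[
\eta^i(t)=\sum_{l\ge0}\xi^i_l\,\mathbb I_{[l,l+1)}(t)+\sum_{j\ge0}(j+1)^{-q}\sum_{l\ge0}\xi^i_{jl}\,\mathfrak h(2^jt-l).
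\]
Here $\mathfrak h=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$, $q>1$, and the $\xi$'s are i.i.d.\ with a compactly supported Lipschitz density $\rho$.

\begin{mtb}
Let $\KK$ be generating and $h$ smooth. For almost every realization of \eqref{0.5}, the linearization of the PEs around any solution is approximately controllable in every $H^s$ by $\HH$-valued controls. If $h=0$ and $\eta$ is a Haar noise with $\rho(0)>0$, then the restriction of the solutions to integer times has a unique stationary measure on $V$ and is exponentially mixing in the dual-Lipschitz metric.
\end{mtb}

For ergodicity of the PEs under white noise in the velocity, see \cite{Agr,LLL}.

By a {\it sensor} we mean a non-zero continuous linear functional on the space of smooth temperatures. Examples are the value of $\te$ at a point of $\Omega$, its average over a subdomain of $\Omega$, and the heat flux at a boundary point. By a {\it model} we mean a choice of $(\nu_1,\mu_1,\nu_2,\mu_2,f,h)$ with real-analytic $h$.

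\begin{mtc}
Let $\KK$ be generating. Almost every realization $\eta$ of \eqref{0.5} has the following properties. Let $u$ and $u'$ be solutions of any two models on an open time interval $I$, with $u$ driven by $\eta$.
\begin{enumerate}
\item[\rm(a)] If $u'$ is also driven by $\eta$, and $\ell(\te(t))=\ell(\te'(t))$ on $I$ for some sensor $\ell$, then the two models coincide and $u=u'$ on $I$.
\item[\rm(b)] Let $u'$ be driven by any $\HH$-valued heating $\eta'$. Suppose that $\te=\te'$ during $I$ at $d+1$ distinct points of $\Omega$, and that no non-zero element of $\HH$ vanishes at all of them. Then $u=u'$ on $I$, the five coefficients coincide, $h_1=h_1'$, and $h_2+\eta=h_2'+\eta'$.
\end{enumerate}
\end{mtc}

The noise may be arbitrarily weak. Some forcing is needed, since any solution of the 2D NS system solves the unheated PEs with $\te\equiv0$. Theorem~C is a uniqueness statement, and we make no claim about stability. Together with Theorem~A, it shows that five heating modes and one thermometer suffice to steer an unknown state of an unknown model close to any target: one applies a typical Haar path on $[0,T/2]$ and chooses the rest of the control according to the record.

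The question whether temperature data determine the wind was raised by Charney, Halem, and Jastrow~\cite{CHJ}. Farhat, Lunasin, and Titi answered it for convection in porous media and for the planetary geostrophic model \cite{FLT1,FLT2}, where the momentum equation is linear; see \cite{Fos} for numerical evidence in turbulent convection. The data assimilation theorems for the PEs in \cite{Chu,Pei} use velocity observations as well. In the theorems just cited, the number of observations depends on the physical parameters. For recovery of the viscosity or the force in the NS system, see \cite{BH,BCKM,MSW}. In finite dimension, the use of Lie derivatives in observability and the existence of one input distinguishing all distinguishable states are classical \cite{HK,Sus}.

The lattice condition is necessary for each of the controllability and observability properties above.

\begin{mtd}
Let $h=0$, and let $\KK$ be non-generating. Then the PEs are not approximately controllable, even in $L^2$. Moreover, for every $\HH$-valued heating, the linearization around the solution issued from zero is not approximately controllable, and there is a sensor that gives the same record for two different solutions.
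\end{mtd}

Two arguments carry the paper. The first is the proof that every generating set is saturating. Because of the parity in $z$, two temperature modes produce a fixed combination of two vertical frequencies. In \cite{BGN} these are separated by explicit calculations that use the particular modes $\sin z$ and $\sin2z$. For a general set, we follow only the highest frequencies, and obtain a space of vertical profiles of finite codimension. The distributions annihilating it must have finite support, which the non-locality of the hydrostatic pressure rules out. At most two directions are then missing, and heat diffusion supplies them.

The second argument gives Theorem~C. Saturation makes the span of the increments of $v'-v$ invariant under a large family of linear operators. Those attached to a horizontal layer create potential flows above and below the layer. We show that these flows are dense among all potential flows, so that every sensor other than the total heat content detects some of them. That exceptional sensor is reduced to the boundary heat flux.

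Section~\ref{S1} contains preliminaries. In Sections~\ref{S2}, \ref{S3}, and~\ref{S4}, we derive the conclusions of Theorems~A, B, and~C from a saturation property. This property and Theorem~D are established in Section~\ref{S5}. Section~\ref{S6} is devoted to the invariant subspaces needed in Section~\ref{S4}.

\subsubsection*{Notation}

We write $\N=\{1,2,\dots\}$, $v^\bot=(-v_2,v_1)$, and $\curl v=\p_1v_2-\p_2v_1$. The norm of $H^s$ is $\|\cdot\|_s$, that of $L^2$ is $\|\cdot\|$, and $\lag\cdot,\cdot\rag$ is the scalar product in $L^2$ or in a Euclidean space. Spaces of smooth functions carry the $C^\infty$ topology. A temperature $\psi$ is identified with the state $(0,\psi)$, and a velocity $\xi$ with $(\xi,0)$. Multilinear identities are extended to complex-valued functions when convenient.

\section{Preliminaries on primitive equations}\label{S1}

Let $\VV_1$ be the space of smooth fields $v:\T^3\to\R^2$ that are even in $z$, have zero mean, and satisfy $\int_\T\diver v\dd z=0$. Let $\VV_2$ be the space of smooth functions odd in $z$. We denote by $H^s$ the closure of $\VV=\VV_1\times\VV_2$ in the Sobolev space of order $s$, and set $H=H_1\times H_2=H^0$. Throughout, $h\in\VV$. The orthogonal projection $\Pi$ onto $H_1$ subtracts from an even field its mean and the gradient of a function of $x$. We put
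\begin{gather*}
w(v)=-\int_0^z\diver v\dd z',\qquad D_v=\lag v,\nabla\rag+w(v)\p_z,\\
G\te=-\Pi\int_0^z\nabla\te\dd z',\qquad b(v,v')=\Pi(D_vv'+D_{v'}v).
\end{gather*}
The maps $w$, $G$, and $\Pi$ are Fourier multipliers. Every $\psi\in\VV_2$ equals $\p_{zz}\Psi$ for a unique $\Psi\in\VV_2$, and
\begin{equation}\label{1.1}
G\psi=-\nabla\p_z\Psi,\qquad w(G\psi)=\Delta\Psi.
\end{equation}
The PEs become $\dot u=F(u)+\eta$, where
\[
F(u)=\bigl(h_1-L_1v-f\Pi v^\bot-G\te-\Pi D_vv,\ \ h_2-L_2\te-D_v\te\bigr).
\]
The next two statements are taken from Propositions~1.1 and~1.2 of \cite{BGN}.

\begin{proposition}\label{P1}
For $u_0\in V$ and $\eta\in L^\infty([0,T],H)$, there is a unique strong solution $S_t(u_0,\eta)$ in $C([0,T],V)\cap L^2([0,T],H^2)$. As an element of this space, it is a Lipschitz function of $(u_0,\eta)$ on bounded sets.
\end{proposition}

\begin{proposition}\label{P2}
For $u=(v,\te)\in\VV$, $\xi\in\VV_1$, and $\psi\in\VV_2$, we have in $V$, as $\delta\to0^+$,
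\begin{align}
S_\delta(u,\delta^{-1}\psi)&\to u+\psi,\label{1.2}\\
S_\delta(u+\delta^{-1/2}\xi,0)-\delta^{-1/2}\xi&\to u-\Pi D_\xi\xi,\label{1.3}\\
S_\delta(u+\delta^{-1}\psi,0)-\delta^{-1}\psi&\to\Theta_\psi(u):=\bigl(v-G\psi,\ \te-L_2\psi-D_{v-\frac12G\psi}\psi\bigr).\label{1.4}
\end{align}
\end{proposition}

To include white noise, we describe an $\HH$-valued heating by its primitive $W$, which may be any continuous path in $\HH$. In Theorems~B, C, and~D, a {\it solution} on an interval $J$ is a function $u\in C(J,H^2)$ with $\frac{\mathrm d}{\mathrm dt}(u-W)=F(u)$. For bounded $\eta$, strong solutions belong to this class at positive times, and up to $t=0$ if $u_0\in H^2$; see \cite{Pet}.

\begin{lemma}\label{L1}
Every $u_0\in H^2$ gives rise to a unique local solution. If $u$ is a solution on $[0,T]$, then:
\begin{enumerate}
\item[\rm(a)] $u-W\in C^1((0,T],\VV)$, and $u\in C([0,T],\VV)$ when $u(0)\in\VV$;
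\item[\rm(b)] if $\tau>0$, $s\ge0$, and $u'$ is a solution with the same heating for which $\delta=\|u'(t_0)-u(t_0)\|_2$ is small enough, then $u'$ exists up to time $T$ and $\|u'-u\|_s\le C\delta$ on $[t_0+\tau,T]$, uniformly in $t_0$;
\item[\rm(c)] if $h$ is analytic, so is $u(t)$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=(L_1,L_2)$ and $y=u-W$, so that $\dot y+Ly=F(y+W)+Ly$. For $s\ge2$, multiplication is continuous from $H^{s-1}\times H^{s-1}$ to $H^{s-3/2}$. Hence the right-hand side is Lipschitz on bounded sets from $H^s$ to $H^{s-3/2}$. The semigroup $e^{-tL}$ gains $r$ derivatives at the cost $Ct^{-r/2}$. Duhamel's formula with $r=3/2$ gives local existence, uniqueness, and Lipschitz dependence in each $H^s$. Using it repeatedly with $r=7/4$ gives (a) and (b).

For (c) we use the weights of Foias and Temam~\cite{FT}. Let $\Lambda=(-\Delta-\p_{zz})^{1/2}$. The product estimate remains true for the norms $\|e^{t\Lambda}\cdot\|_s$, and $e^{t\Lambda}e^{-tL}$ obeys the same smoothing bounds for $t\le1$. Since $W(t)$ is a trigonometric polynomial of bounded degree, the contraction argument works in the norm $\sup_t\|e^{t\Lambda}y(t)\|_2$ on a short interval. It can be started at any time, with an interval of uniform length.
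\end{proof}

The following lemma is a form of Proposition~5.2 in \cite{BGN}. We include a short proof.

\begin{lemma}\label{L2}
The fields $G\psi$ and $b(G\varphi,G\psi)$, where $\varphi,\psi$ range over the Fourier modes of $\VV_2$, span a dense subspace of $H_1$.
\end{lemma}

\begin{proof}
The fields $G\psi$ give $k\,e^{i\lag k,x\rag}\cos nz$ for $k\ne0$, $n\ge1$. Let $\varphi=\p_{zz}(e^{i\lag k,x\rag}\sin nz)$, $\psi=\p_{zz}(e^{i\lag l,x\rag}\sin z)$, and $j=k+l$. By \eqref{1.1},
\[
b(G\varphi,G\psi)=-i\,\Pi\Bigl(e^{i\lag j,x\rag}\bigl[n\lag k,l\rag j\cos nz\cos z+(|k|^2l+n^2|l|^2k)\sin nz\sin z\bigr]\Bigr).
\]
If $j\ne0$, the component along $j$ is in the span of the fields $G\psi$. The number $\lag|k|^2l+n^2|l|^2k,j^\bot\rag=(|k|^2-n^2|l|^2)\lag l,k^\bot\rag$ is non-zero for a suitable splitting $j=k+l$. We thus obtain $j^\bot e^{i\lag j,x\rag}\sin nz\sin z$ for $n\ge1$. If $j=0$, we obtain $k\sin nz\sin z$ for $n\ge2$. Finally, $2\sin nz\sin z=\cos(n-1)z-\cos(n+1)z$, and $\cos nz\to0$ weakly. By telescoping, the closed span contains all the remaining Fourier modes of $H_1$.
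\end{proof}

\section{Controllability of the nonlinear system}\label{S2}

\subsection{Saturation property and the result}

We use the bracket introduced in \cite{BGN},
\[
\bB(\varphi,\psi)=D_{G\varphi}\psi-D_{G\psi}\varphi,\qquad\varphi,\psi\in\VV_2.
\]
Let $\MM$ be the space of temperatures with zero heat content and zero potential energy,
\[
\MM=\Bigl\{\psi\in\VV_2:\ \int_\Omega\psi=\int_\Omega z\psi=0\Bigr\},
\]
and let $\MM^0$ consist of its elements independent of $x$. The space $\MM$ contains every $\psi$ with zero horizontal mean, so $G\MM=G\VV_2$. For $\chi\in\MM^0$, we have $\int_0^\pi\chi''=\chi'(\pi)-\chi'(0)$ and $\int_0^\pi z\chi''=\pi\chi'(\pi)$. As $\chi'(0)$ and $\chi'(\pi)$ can be prescribed freely,
\begin{equation}\label{2.1}
\VV_2=\MM+L_2\MM^0.
\end{equation}

\begin{definition}
The space $\HH$ is {\it saturating} if every closed subspace $\EE\subset\VV_2$ with $\HH\subset\EE$ and $\bB(\EE,\EE)\subset\EE$ contains $\MM$.
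\end{definition}

\begin{theorem}\label{T2}
If $\HH$ is saturating, then the conclusion of Theorem~A holds.
\end{theorem}

Theorem~A follows from this and Theorem~\ref{T5}.

\subsection{Proof of Theorem~\ref{T2}}

The first two steps follow the method of large controls on short intervals \cite{GHM,BGN}, to which we add the use of \eqref{2.1}.

Write $u\rightsquigarrow u'$ if $\HH$-valued controls take $u$ arbitrarily close to $u'$ in $V$ in arbitrarily short time. By Proposition~\ref{P1}, this relation is transitive. Hence
\[
\aA=\{c\in V:\ u\rightsquigarrow u+\lambda c\ \text{ for all }u\in V,\ \lambda\in\R\}
\]
is a closed subspace of $V$. It is enough to test this condition for $u\in\VV$, since a short free evolution makes the state smooth and moves it little.

{\it Step 1. Temperatures.} By \eqref{1.2}, $\HH\subset\aA$. Let $\varphi,\psi\in\aA\cap\VV_2$ and $u\in\VV$. Adding $\delta^{-1}\psi$, waiting for a time $\delta$, and subtracting $\delta^{-1}\psi$, we get from \eqref{1.4} that $u\rightsquigarrow\Theta_\psi(u)$. A direct computation gives
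\[
\Theta_{-\varphi-\psi}\circ\Theta_\psi\circ\Theta_\varphi(u)=u+\tfrac12\bB(\varphi,\psi).
\]
Thus $\aA\cap\VV_2$ is stable under $\bB$, and it contains $\MM$. For $\chi\in\MM^0$, we have $\Theta_\chi(u)=u-L_2\chi-w(v)\chi'$. The last term has zero horizontal mean, so it belongs to $\aA$. Therefore $L_2\chi\in\aA$, and $\VV_2\subset\aA$ by \eqref{2.1}.

{\it Step 2. Velocities.} The temperature component of $\Theta_\psi(u)$ can now be corrected, so $G\VV_2\subset\aA$. By \eqref{1.3}, $u\rightsquigarrow u-\Pi D_\xi\xi$ for $\xi\in G\VV_2$. If $\varphi$ is a single real Fourier mode, then $D_{G\varphi}G\varphi$ is the gradient of a function of $x$ and is annihilated by $\Pi$. Taking $\xi=\delta^{-1}G\varphi+\delta\lambda G\psi$ and letting $\delta\to0$, we find that $b(G\varphi,G\psi)\in\aA$. By Lemma~\ref{L2}, $\aA$ is dense in $H$.

{\it Step 3. Higher norms.} We finish with a familiar use of parabolic smoothing. We may assume that $u_1\in\VV$. Let $\bar u(t)=S_t(u_1,0)$, and choose $\tau<T/2$ such that $\|\bar u(t)-u_1\|_s<\e/2$ for $t\le2\tau$. Apply zero control until time $T-2\tau$. By Step~2, for any $\delta>0$ we can then reach, in a time less than $\tau$, a state $u_2\in V$ with $\|u_2-u_1\|<\delta$. After that we apply zero control again.

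Let $\omega(t)=S_t(u_2,0)-\bar u(t)$. The transport operators $D_v$ are skew-symmetric, so
\[
\frac{\mathrm d}{\mathrm dt}\|\omega\|^2+c\|\omega\|_1^2\le C\|\omega\|_1\|\omega\|,
\]
where $C$ depends on the smooth function $\bar u$ but not on $u_2$. Hence $\int_0^\tau\|\omega\|_1^2\le C\delta^2$, and $\|\omega(t_1)\|_1\le C\delta$ for some $t_1\le\tau/3$. By Proposition~\ref{P1}, $\|\omega(t_2)\|_2\le C\delta$ for some $t_2\in[\tau/3,2\tau/3]$. Lemma~\ref{L1}(b) now gives $\|\omega\|_s\le C\delta$ on $[\tau,2\tau]$. The time remaining until $T$ lies in this interval, so a small $\delta$ completes the proof.\qed

\section{Controllability of the linearized system and ergodicity}\label{S3}

\subsection{Transcendental paths}

The following notion is a variant of the observable noises of \cite{KNS}. For Brownian motion, statements of this type go back to \cite{MP}.

\begin{definition}
A continuous path $W$ in $\HH$ is {\it transcendental} if the following holds on every open interval $I$. Whenever $R(t,y)$ is a polynomial in $y\in\HH$ with coefficients in $C^1(I)$ and $R(t,W(t))=0$ on $I$, we have $R\equiv0$.
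\end{definition}

\begin{lemma}\label{L3}
The primitive $W$ of the noise \eqref{0.5} is almost surely transcendental.
\end{lemma}

\begin{proof}
It suffices to show that $R(t,W(t))=0$ forces $a(t)=\nabla_yR(t,W(t))$ to vanish, since one can then iterate. Fix a rational $t_0>0$, and define $d\times d$ matrices $M_j$ as follows. For white noise, the rows are the increments of $W$ over the $d$ consecutive intervals of length $2^{-j}$ starting at $t_0$. For Haar noise, they are the jumps of $\eta$ at the first $d$ points of the form $(l+\frac12)2^{-j}$ after $t_0$.

In the first case, the entries are independent with densities bounded by $C2^{j/2}$. The same is true in the second case conditionally on the variables of the levels other than $j$, because each entry is then a constant plus its own term $-2b_i(j+1)^{-q}\xi^i_{jl}$. Consequently, the distance from a row to the span of the others is less than $r$ with probability at most $C2^{j/2}r$. By the Borel--Cantelli lemma, almost surely, for every rational $t_0$ and all large $j$, the least singular value of $M_j$ exceeds $2^{-2j/3}$.

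Now let $R(t,W(t))=0$ near $t_0$. A Brownian path is locally H\"older continuous with exponent $3/8$, so Taylor's formula gives $|M_ja(t_0)|\le C2^{-3j/4}$. In the Haar case, comparing one-sided derivatives gives $\lag a(t),\eta(t+)-\eta(t-)\rag=0$. As $a$ is locally Lipschitz, $|M_ja(t_0)|\le C2^{-j}$. In both cases $a(t_0)=0$, and $a\equiv0$ by continuity.
\end{proof}

A {\it polynomial} on $\VV$ or $\VV\times\VV$ is a finite sum of continuous multilinear forms restricted to the diagonal. Polynomial vector fields are defined in the same way. They act on polynomials by $XP=DP\cdot X$, and their commutator is $[X,Y]=DY\cdot X-DX\cdot Y$. We regard $\VV_2$ as a subspace of the first factor of $\VV\times\VV$, and identify its elements with constant vector fields.

\begin{lemma}\label{L4}
Let $W$ be transcendental and $\F$ a polynomial vector field on $\VV\times\VV$. Let $Z:I\to\VV\times\VV$ be a curve such that $Z-W$ is $C^1$ with derivative $\F(Z)$. Denote by $\II$ the set of polynomials vanishing on $Z(I)$, and call a polynomial field $X$ {\rm tangent} if $X\II\subset\II$. Then the tangent fields form a Lie algebra containing $\F$ and $\HH$.
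\end{lemma}

\begin{proof}
Stability under commutators is clear. For $P\in\II$, the polynomial $R(t,y)=P(Z(t)-W(t)+y)$ vanishes at $y=W(t)$, hence identically. Differentiating it in $t$, or in a direction $\varphi\in\HH$, and setting $y=W(t)$, we get $\F P\in\II$ and $\varphi P\in\II$.
\end{proof}

\subsection{The result and its proof}

\begin{theorem}\label{T3}
Let $\HH$ be saturating, $W$ transcendental, and $u$ a solution on $[0,T]$. Then the values $\omega(T)$ of the solutions of
\[
\dot\omega=DF(u)\omega+g,\qquad\omega(0)=0,\qquad g\in L^\infty([0,T],\HH),
\]
are dense in every $H^s$.
\end{theorem}

\begin{proof}
Let $\zeta_T\in H^{-s}$ annihilate these values, and let $\zeta=(\zeta_1,\zeta_2)$ solve $\dot\zeta=-DF(u)^*\zeta$ with $\zeta(T)=\zeta_T$. On $(0,T]$ the lower-order terms of this backward parabolic system are bounded from $H^r$ to $H^{r-1}$ for every $r\in\R$, so $\zeta\in C^1((0,T),\VV)$. By duality, $\lag\zeta(t),\varphi\rag=0$ for $\varphi\in\HH$.

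Apply Lemma~\ref{L4} to $Z=(u,\zeta)$. For a polynomial field $X$ on $\VV$, put $P_X=\lag\zeta,X(u)\rag$. Then $\F P_X=P_{[F,X]}$ and $\varphi P_X=P_{[\varphi,X]}$. Hence $P_X\in\II$ for all $X$ in the smallest space $\mathfrak L$ that contains $\HH$ and is stable under commutation with $F$ and $\HH$. By the Jacobi identity, $\mathfrak L$ is a Lie algebra. For $\varphi,\psi\in\VV_2$, we compute
\[
Y_\psi:=[\psi,F]=-(G\psi,\ L_2\psi+D_v\psi),\qquad[Y_\varphi,Y_\psi]=\bB(\varphi,\psi).
\]
The velocity component of $[Y_\varphi,[Y_\psi,F]]$ is $-b(G\varphi,G\psi)-GD_{G\varphi}\psi$.

The closure of $\mathfrak L\cap\VV_2$ is thus stable under $\bB$ and contains $\MM$. By continuity, $\zeta(t)$ is orthogonal to the values at $u(t)$ of $\psi$, $Y_\psi$, and $[Y_\varphi,[Y_\psi,F]]$ for all $\varphi,\psi\in\MM$. Using $Y_\chi$ with $\chi\in\MM^0$ and \eqref{2.1}, we obtain $\zeta_2=0$. Then $\zeta_1$ is orthogonal to the fields of Lemma~\ref{L2}, so it vanishes too. Letting $t\to T$ gives $\zeta_T=0$.
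\end{proof}

\subsection{Proof of Theorem B}

The first assertion follows from Lemma~\ref{L3} and Theorems~\ref{T3} and~\ref{T5}. For the second, we use Theorem~1.1 of \cite{KNS} as it is applied to the PEs in Section~4 of \cite{BGN}. That theorem gives a unique, exponentially mixing stationary measure under four hypotheses: regularity of the time-one map $S_1$, dissipativity, decomposability of the noise, and density of the image of $D_\eta S_1(u,\eta)$ for every $u$ in a compact absorbing set and almost every $\eta$. For $h=0$ and $\rho(0)>0$, the first three are verified in \cite{BGN} in the space $H^2$, by arguments that do not depend on the choice of the modes. The fourth is Theorem~\ref{T3} with $s=2$.\qed

\section{Observability of primitive equations}\label{S4}

\subsection{The result}

\begin{theorem}\label{T4}
If $\HH$ is saturating and the primitive $W$ of $\eta$ is transcendental, then assertions {\rm(a)} and {\rm(b)} of Theorem~C hold.
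\end{theorem}

Theorem~C follows from this, Lemma~\ref{L3}, and Theorem~\ref{T5}. For $0<\alpha<\beta<\pi$, let $\DD(\alpha,\beta)$ be the set of functions $\p_{zz}\Psi$ with $\Psi\in\VV_2$ supported in the layer $\alpha<|z|<\beta$. Note that $\DD(\alpha,\beta)\subset\MM$. We define operators on $\VV_1$ and a functional on $\VV_2$ by
\[
T_\psi a=b(G\psi,a)+GD_a\psi,\qquad\ell_0(\te)=\int_\Omega\te.
\]
The vertical derivative of $T_\psi a$ is a differential expression in $\Psi$:
\begin{equation}\label{4.1}
\p_zT_\psi a=\p_z(D_\xi a+D_a\xi)-\nabla D_a\p_{zz}\Psi,\qquad\xi=-\nabla\p_z\Psi,\quad w(\xi)=\Delta\Psi.
\end{equation}
The next proposition is proved in Section~\ref{S6}.

\begin{proposition}\label{P4}
Let $N\subset\VV_1$ be a subspace that contains a non-zero analytic field and is invariant under $T_\psi$ for all $\psi\in\DD(\alpha,\beta)$. If a sensor $\ell$ satisfies $\ell(D_c\psi)=0$ for all $c\in N$ and $\psi\in\MM$, then $\ell$ is a multiple of $\ell_0$.
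\end{proposition}

\subsection{Proof of Theorem~\ref{T4}}

{\it Step 1. The system for the difference.} Let $(a,\sigma)=u'-u$, $(g_1,g_2)=h'-h$, and
\[
K_1v=(L_1'-L_1)v+(f'-f)\Pi v^\bot,\qquad K_2=L_2'-L_2.
\]
In case (a), put $\PP=0$ and take any $\alpha,\beta$. In case (b), select $d$ of the points at which the elements of $\HH$ can take arbitrary values. Let $\PP\te$ be the element of $\HH$ that agrees with $\te$ at these points, and let $\ell(\te)$ be the value of $\te-\PP\te$ at the remaining point. This is a sensor, and it is not a multiple of $\ell_0$. Choose the layer $\alpha<|z|<\beta$ so that it contains none of the points.

In both cases, $\PP\sigma=0$, $\ell(\sigma)=0$, $\ell\circ\PP=0$, and $\PP$ annihilates the functions supported in the layer. Also, $1-\PP$ annihilates the difference of the two heatings. Therefore
\begin{align}
\dot a&=g_1-K_1v-L_1'a-f'\Pi a^\bot-G\sigma-b(v,a)-\Pi D_aa,\label{4.2}\\
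\dot\sigma&=(1-\PP)\bigl(g_2-K_2\te-L_2'\sigma-D_v\sigma-D_a\te-D_a\sigma\bigr).\label{4.3}
\end{align}
Let $\F$ be the polynomial field formed by $F$ and these right-hand sides. By Lemma~\ref{L1}, Lemma~\ref{L4} applies to $Z=(v,\te,a,\sigma)$, and $a(t),\sigma(t)$ are analytic. For $\varphi,\psi\in\VV_2$,
\[
Y_\psi:=[\psi,\F]=-\bigl(G\psi,\ L_2\psi+D_v\psi,\ 0,\ (1-\PP)(K_2\psi+D_a\psi)\bigr),
\]
and again $[Y_\varphi,Y_\psi]=\bB(\varphi,\psi)$. The tangent elements of $\VV_2$ thus form a closed subspace stable under $\bB$. By saturation, $\psi$ and $Y_\psi$ are tangent for every $\psi\in\MM$.

{\it Step 2. An invariant subspace.} Let $N$ be the closed span in $\VV_1$ of the increments $a(t)-a(t')$, $t,t'\in I$. If a continuous functional $m$ annihilates $N$, then $m(a)$ minus a constant belongs to $\II$. Applying $\F$ and then $Y_\psi$, we get
\begin{equation}\label{4.4}
m\bigl(T_\psi a(t)+K_1G\psi+GK_2\psi\bigr)=0,\qquad\psi\in\DD(\alpha,\beta).
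\end{equation}
Subtracting these relations at two times and using the Hahn--Banach theorem, we see that $T_\psi N\subset N$.

{\it Step 3. The field $a$ is independent of time.} Since $\ell(\sigma(t))$ is constant, applying $\F$ and then the constant field $\psi$ gives
\begin{equation}\label{4.5}
\ell(K_2\psi+D_{a(t)}\psi)=0,\qquad\psi\in\MM.
\end{equation}
Hence $\ell(D_c\psi)=0$ for $c\in N$. If $\ell$ is not a multiple of $\ell_0$, Proposition~\ref{P4} shows that $N=\{0\}$.

Suppose now that $\ell=\ell_0$, so that $\PP=0$. This functional annihilates the transport terms and the horizontal derivatives. It vanishes on $\MM$, while $\ell_1=\ell_0\circ\p_{zz}$ does not, by \eqref{2.1}. Thus \eqref{4.5} gives $\mu_2'=\mu_2$, and \eqref{4.3} gives $\ell_0(g_2)+\mu_2\ell_1(\sigma(t))=0$. So $\ell_1(\sigma(t))$ is constant, and the preceding argument applies to $\ell_1$. In all cases, $N=\{0\}$.

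{\it Step 4. The velocities and the coefficients coincide.} Now \eqref{4.4} holds for every $m$. Differentiating in $z$, we obtain
\[
\p_zT_\psi a-(L_1'-L_1+L_2'-L_2)\nabla\p_{zz}\Psi-(f'-f)(\nabla\p_{zz}\Psi)^\bot=0
\]
for all $\Psi$ supported in the layer. By \eqref{4.1}, the first term is a differential operator in $\Psi$ of order four, with principal part $-2D_a\nabla\p_{zz}\Psi$. The terms of order five give $L_1'-L_1+L_2'-L_2=0$. Those of order four give $a=0$ in the layer, hence everywhere by analyticity. What remains gives $f'=f$.

Equation \eqref{4.2} reduces to $K_1v+G\sigma=g_1$, with $K_1=L_1'-L_1$. As $\curl G=0$, the function $K_1\curl v$ is independent of time. Applying $\F$, $Y_\psi$, and $Y_\varphi$ to its values, we find that $K_1\curl b(G\varphi,G\psi)=0$ for $\varphi,\psi\in\MM$. By Lemma~\ref{L2}, $K_1\curl$ vanishes on $H_1$ in the sense of distributions. Therefore $K_1=0$, and $K_2=0$.

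{\it Step 5. The temperatures and the sources coincide.} We now have $G\sigma=g_1$, so $\nabla\sigma=-\p_zg_1$ is independent of time. Apply $\F$ and then $Y_\psi$ with $\psi\in\DD(\alpha,\beta)$. Since $a=0$ and $K_2=0$, the result is
\[
0=\nabla D_{G\psi}\sigma=\nabla\bigl(\Delta\Psi\,\p_z\sigma-\lag\nabla\p_z\Psi,\nabla\sigma\rag\bigr).
\]
The terms of order three in $\Psi$ show that $\p_z\sigma$ and $\nabla\sigma$ vanish in the layer. Being analytic and odd, $\sigma$ is zero. Thus $u=u'$, and subtracting the two systems gives $h_1=h_1'$ and $h_2+\eta=h_2'+\eta'$. In case (a), this means that $h=h'$.\qed

\section{Saturating subspaces}\label{S5}

\subsection{Generating sets}

\begin{theorem}\label{T5}
If $\KK$ is generating, then the space \eqref{0.4} is saturating.
\end{theorem}

\begin{proof}
Let $\EE\supset\HH$ be a closed subspace stable under $\bB$, and let $\OO$ be the space of smooth odd functions on $\T$. For $k\in\Z^2$, consider the closed space of profiles
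\[
E_k=E_{-k}=\{\varphi\in\OO:\ \varphi(z)\cos\lag k,x\rag,\ \varphi(z)\sin\lag k,x\rag\in\EE\}.
\]
For $\varphi,\psi\in\OO$, define $\Phi,\Psi\in\OO$ by $\Phi''=\varphi$ and $\Psi''=\psi$. By \eqref{1.1}, $\bB(e^{i\lag k,x\rag}\varphi,e^{i\lag l,x\rag}\psi)=e^{i\lag k+l,x\rag}\bB_{kl}(\varphi,\psi)$, where
\begin{equation}\label{5.1}
\bB_{kl}(\varphi,\psi)=\lag k,l\rag(\Phi'\psi-\Psi'\varphi)-|k|^2\Phi\psi'+|l|^2\Psi\varphi'.
\end{equation}
Hence $\bB_{kl}(E_k,E_l)\subset E_{k+l}$. For $k\ne0$, the choices $l=0$ and $l=-k$ give
\begin{equation}\label{5.2}
\chi'\Phi\in E_k,\qquad(\Phi\psi-\Psi\varphi)'\in E_0\qquad\text{for }\varphi,\psi\in E_k,\ \chi\in E_0.
\end{equation}

Let $\Sigma$ be the set of $(k,n)\in\Z^2\times\N$ such that $E_k$ contains a trigonometric polynomial of degree exactly $n$. It contains $\KK$ and is symmetric in $k$. If the leading terms of $\varphi$ and $\psi$ are $\sin nz$ and $\sin mz$, then the coefficient of $\sin(n+m)z$ in \eqref{5.1} is half of
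\[
\kappa(k,n;l,m)=\frac{m|k|^2}{n^2}-\frac{n|l|^2}{m^2}+\lag k,l\rag\Bigl(\frac1m-\frac1n\Bigr).
\]
So the sum of two elements of $\Sigma$ belongs to $\Sigma$ whenever $\kappa\ne0$. We note that
\begin{equation}\label{5.3}
\kappa(k,n;-k,m)=\frac{|k|^2(m-n)(m+n)^2}{n^2m^2}.
\end{equation}

{\it Step 1. The set $\Sigma$ meets the vertical axis.} Suppose that it does not. By \eqref{5.3}, each $k$ then occurs in $\Sigma$ with at most one $n$.

We claim that $\kappa$ vanishes on $\Sigma\times\Sigma$. Otherwise take $(k,n),(l,m)\in\Sigma$ with $\kappa\ne0$. By antisymmetry, we may assume that $|k|/n\le|l|/m$. We have $k/n\ne l/m$, because equality would give $\kappa=0$. Put $y=l/m$ and $y'=(k+l)/(n+m)$. Then $y'$ is a proper convex combination of $k/n$ and $y$, so $|y'|<|y|$. It follows that
\[
\kappa(k+l,n+m;-l,m)=m|y'|^2-n\lag y',y\rag-(n+m)|y|^2<0.
\]
Thus both $(k,n)$ and $(k,n+2m)$ belong to $\Sigma$, a contradiction.

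Using the claim with $\pm l$, we get, for any two elements of $\Sigma$,
\begin{equation}\label{5.4}
m^3|k|^2=n^3|l|^2,\qquad(n-m)\lag k,l\rag=0.
\end{equation}
If $(k,n),(l,m)\in\KK$ and $n>m$, then \eqref{5.1} and \eqref{5.4} give
\[
\bB_{kl}(\sin nz,\sin mz)=mn^{-2}|k|^2\sin(n-m)z.
\]
So $(k+l,n-m)\in\Sigma$. This element and $(k,n)$ violate the second relation in \eqref{5.4}. Hence all elements of $\KK$ have the same $n$, and by \eqref{5.4} the same $|k|^2$. Since $k_1+k_2\equiv|k|^2$ modulo $2$, the surjective homomorphism
\[
\Z^3\to(\Z/2\Z)^2,\qquad(k,n)\mapsto(k_1+k_2,n),
\]
takes only one value on the vectors $(\pm k,n)$, $(k,n)\in\KK$. This is impossible for a generating set.

{\it Step 2. Each $E_k$ has finite codimension.} Let $(0,r)\in\Sigma$. If $(k,n)\in\Sigma$ and $k\ne0$, then $(k,n+r)\in\Sigma$. Let $\Sigma'$ be the image of $\Sigma$ in the group $\Z^2\times\Z/r\Z$. We show that it is invariant under translation by every generator.

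First let $(l,m)\in\KK$ with $l\ne0$, and let $(k,n)\in\Sigma$. If $k=0$, then $\kappa(k,n;\pm l,m)\ne0$. If $k\ne0$, we may increase $n$ by multiples of $r$, and $\kappa\to-\infty$ as $n\to\infty$. So $\Sigma'$ is stable under addition of $(l,m)$ and $(-l,m)$. The sum of these two elements has finite order, so $\Sigma'$ is stable under their subtraction too. Next let $(0,m)\in\KK$. This element has finite order, and it can be added to any $(k,n)\in\Sigma$ with $k\ne0$. If $k=0$, we first translate by a generator with non-zero horizontal part, then add $(0,m)$, and translate back.

As $\KK$ is generating, $\Sigma'$ is the whole group. Hence, for $k\ne0$, we have $(k,n)\in\Sigma$ for all large $n$. By \eqref{5.3}, the same is true for $k=0$. So the sum of $E_k$ and a finite-dimensional space contains all odd trigonometric polynomials. This sum is closed, and therefore equals $\OO$.

{\it Step 3. The annihilators have finite support.} Let $k\ne0$, and let $A_k$ be the finite-dimensional space of odd distributions on $\T$ that annihilate $E_k$. For $\lambda\in A_k$, consider the bilinear form $(g,\Phi)\mapsto\lambda(g\Phi)$, with $g$ smooth and even and $\Phi\in\OO$. By \eqref{5.2} and Step~2, it vanishes on a product of two subspaces of finite codimension, so it has finite rank.

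If the support of $\lambda$ were infinite, it would meet arbitrarily many disjoint open intervals in $(0,\pi)$. We could choose $g_i,\Phi_i$ supported in the $i$-th interval and its mirror image with $\lambda(g_i\Phi_j)=\delta_{ij}$, which contradicts the finiteness of the rank. Thus the elements of $A_k$ are supported in a finite set $Z_k$. By the Hahn--Banach theorem, $E_k$ contains every $\varphi\in\OO$ that vanishes near $Z_k$.

{\it Step 4. For every $z_0\in[0,\pi]$, there is $\chi\in E_0$ with $\chi'(z_0)\ne0$.} Take $(k,n)\in\KK$ with $k\ne0$, and let $\psi=\sin nz$. Let $\Phi\in\OO$ be affine near each point of $Z_k\cup\{z_0\}$. By Step~3, $\varphi=\Phi''\in E_k$. The function $\chi=(\Phi\psi-\Psi\varphi)'$ belongs to $E_0$, and
\[
\chi'(z_0)=2n\Phi'(z_0)\cos nz_0-n^2\Phi(z_0)\sin nz_0.
\]
If $\cos nz_0\ne0$, which includes the cases $z_0=0,\pi$, we take $\Phi=z-z_0$ near $z_0$. Otherwise we take $\Phi=1$ near $z_0$.

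{\it Step 5. We have $E_k=\OO$ for $k\ne0$.} Suppose that $A_k\ne\{0\}$, and take a non-zero $\lambda\in A_k$ of the least order. By Step~4, there is $\chi\in E_0$ with $\chi'\lambda\ne0$. Let $\tilde\lambda$ be the odd distribution on $\T$ with $\tilde\lambda''=\chi'\lambda$. For $\varphi\in E_k$, \eqref{5.2} gives
\[
\tilde\lambda(\varphi)=\tilde\lambda(\Phi'')=\lambda(\chi'\Phi)=0.
\]
So $\tilde\lambda$ is a non-zero element of $A_k$, and its support is finite. Differentiating such a distribution twice raises its order by exactly two. The order of $\tilde\lambda$ is therefore less than that of $\lambda$, a contradiction.

{\it Step 6. Conclusion.} By Step~5 and the closedness of $\EE$, every temperature with zero horizontal mean belongs to $\EE$. It remains to show that $\MM^0\subset E_0$. An element of $\MM^0$ has the form $X''$, with $X\in\OO$ and $X'(0)=X'(\pi)=0$. Then $X/\sin^2z\in\OO$, so $X=g'\sin^2z$ for a smooth even function $g$. For $\Phi=\sin z$ and $\Psi=g\sin z$, we have
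\[
(\Phi\psi-\Psi\varphi)'=(\Phi\Psi'-\Psi\Phi')''=X''.
\]
By \eqref{5.2} and Step~5, $X''\in E_0$.
\end{proof}

\subsection{Non-generating sets}

\begin{proof}[Proof of Theorem D]
Let $\Gamma\ne\Z^3$ be the group generated by the vectors $(\pm k,n)$, $(k,n)\in\KK$. It is symmetric under changing the sign of $k$ or of $n$. Let $H_\Gamma$ be the space of states whose Fourier coefficients vanish outside $\Gamma$. It contains $\HH$. As $F$ is built from products and Fourier multipliers and $h=0$, the iteration in Lemma~\ref{L1} preserves $H_\Gamma$. So a solution with smooth initial condition in $H_\Gamma$ stays in $H_\Gamma$. The same holds for the solutions, issued from zero, of the system linearized around it with $\HH$-valued controls.

There is $(k,n)\notin\Gamma$ with $n\ge1$. The sensor $\ell(\te)=\lag\te,\cos\lag k,x\rag\sin nz\rag$ is continuous in $L^2$ and vanishes on $H_\Gamma$. It therefore vanishes on the sets attainable from zero for the nonlinear and the linearized systems. It also vanishes along any two solutions with different smooth initial conditions in $H_\Gamma$.
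\end{proof}

\section{Proof of Proposition~\ref{P4}}\label{S6}

For $z_1\in[\alpha,\beta)$, consider the functions $p\in C^\infty(\T^2)$ such that some $c\in N$ equals $\nabla p$ for $|z|\le z_1$. In that region, $w(c)=-z\Delta p$. Let $\sS(z_1)$ be the closure in $C^\infty(\T^2)$ of the space of the corresponding functions $\Delta p$. Our first goal is to show that $\sS(\alpha)$ contains every smooth function with zero mean.

{\it Step 1. The flow below the layer.} Let $c\in N$ and $z_1<z_0<\beta$. Take $\psi=\p_{zz}\Psi$ with $\Psi=g(x)\varrho(z)$, where $g\in C^\infty(\T^2)$ and $\varrho$ is smooth, odd, and supported near $\pm z_0$. Put $\xi=G\psi$. The field $D_\xi c+D_c\xi$ has zero mean, so there is a function $p(x)$ such that
\[
T_\psi c=D_\xi c+D_c\xi-\int_0^z\nabla D_c\psi\dd z'+\nabla p.
\]
For $|z|\le z_1$, only the last term is present. The condition $\int_0^\pi\diver T_\psi c\dd z=0$ gives
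\[
\pi\Delta p=\Delta\int_0^\pi(\pi-z)D_c\psi\dd z-\diver\int_0^\pi(D_\xi c+D_c\xi)\dd z.
\]
We write the transport operators in divergence form, integrate by parts in $z$, and use $\p_{zz}w(c)=-\diver\p_zc$. The result is
\begin{align*}
\pi\Delta p=\int_0^\pi\varrho\,\Bigl\{&\Delta\diver\bigl(g\,[(\pi-z)\p_{zz}c-2\p_zc]\bigr)\\
&-\Delta(g\diver\p_zc)-2\sum_{i,j=1}^2\p_i\p_j(\p_ig\,\p_zc_j)\Bigr\}\dd z.
\end{align*}
Letting $\varrho$ tend to the Dirac mass at $z_0$ on $(0,\pi)$, we conclude that
\begin{equation}\label{6.1}
\p_zc(\cdot,z_0)=0\quad\Longrightarrow\quad\Delta\diver\bigl(g\,\p_{zz}c(\cdot,z_0)\bigr)\in\sS(z_1).
\end{equation}

{\it Step 2. The vertical velocity at one level.} Let $a\in N$ and $r=w(a)(\cdot,z_0)$. We claim that
\begin{equation}\label{6.2}
\Delta\p_j(gr)\in\sS(z_1)\qquad\text{for all }g\in C^\infty(\T^2),\ j=1,2.
\end{equation}
Given $\gamma\in C^\infty(\T^2)$, choose $\Psi\in\VV_2$ supported in the layer and equal to $\gamma(x)y^4/24$ near $z_0$, where $y=z-z_0$. In \eqref{4.1}, we then have
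\[
D_\xi a=O(y^3),\quad D_a\xi=-\tfrac12y^2r\nabla\gamma+O(y^3),\quad D_a\p_{zz}\Psi=y\,r\gamma+O(y^2).
\]
So $c=T_\psi a\in N$ satisfies $\p_zc=0$ and $\p_{zz}c=-2r\nabla\gamma-\gamma\nabla r$ at $z=z_0$. By \eqref{6.1},
\[
\Delta\diver(2gr\nabla\gamma+g\gamma\nabla r)\in\sS(z_1).
\]
Subtracting the same expression for the pair $(g\gamma,1)$ in place of $(g,\gamma)$, we get $\Delta\diver(gr\nabla\gamma)\in\sS(z_1)$. Adding the results for the pairs $(g\cos x_j,\sin x_j)$ and $(-g\sin x_j,\cos x_j)$ gives \eqref{6.2}.

{\it Step 3. Finite order of vanishing.} Fix $x^0\in\T^2$, and consider the family
\[
\mathcal R=\{w(a)(\cdot,z):\ a\in N,\ \alpha<z<\beta\}.
\]
We show that some member of $\mathcal R$ has a non-zero Taylor series at $x^0$. Let $a\in N$ be analytic and non-zero. If $w(a)\not\equiv0$, analyticity gives the assertion.

Otherwise, choose $z_0\in(\alpha,\beta)$ with $a(\cdot,z_0)\not\equiv0$. Let $c=T_\psi a$, where $\Psi=g(x)(z-z_0)^2/2$ near $z_0$. By \eqref{4.1}, at $z=z_0$,
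\[
\p_{zz}w(c)=\diver\bigl(\lag\nabla g,\nabla\rag a+\lag a,\nabla\rag\nabla g+\nabla\lag a,\nabla g\rag\bigr).
\]
This is a differential operator in $g$ with principal part $2\lag a,\nabla\rag\Delta g$. For a suitable trigonometric polynomial $g$, its value is thus a non-zero analytic function of $x$. Consequently, $w(c)(\cdot,z)$ has a non-zero Taylor series at $x^0$ for some $z$ close to $z_0$.

{\it Step 4. Density.} Let $n<\infty$ be the least order of vanishing at $x^0$ of the members of $\mathcal R$, attained by $r=w(a)(\cdot,z_0)$. Suppose that $n\ge1$. In local coordinates,
\[
6\,\p_jr=\Delta\p_j(x_j^2r)-2x_j\Delta\p_j(x_jr)+x_j^2\Delta\p_jr.
\]
One of the functions $\p_jr$ has order $n-1$, so some function $\Delta\p_j(gr)$ has order less than $n$. By \eqref{6.2}, it belongs to $\sS(z_1)$ for $z_1\in(\alpha,z_0)$. Having order less than $n$ at $x^0$ is an open condition. Hence there is $c\in N$ for which $w(c)(\cdot,z_1)=-z_1\Delta p$ has order less than $n$, a contradiction.

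Thus $r(x^0)\ne0$, and \eqref{6.2} shows that $\Delta\p_jg\in\sS(\alpha)$ for every $g$ supported near $x^0$. As $x^0$ is arbitrary, a partition of unity extends this to all $g\in C^\infty(\T^2)$. So $\sS(\alpha)$ contains every smooth function with zero mean.

{\it Step 5. Identification of the sensor.} By Step~4 and the hypothesis on $\ell$,
\[
\ell\bigl(\lag\nabla p,\nabla\psi\rag-z\,\Delta p\,\p_z\psi\bigr)=0
\]
for all $p\in C^\infty(\T^2)$ and all $\psi\in\MM$ supported in $|z|<\alpha$. Put $\hat\ell_j(\varrho)=\ell(e^{i\lag j,x\rag}\varrho)$, where $\varrho$ is smooth, odd, and supported in $(-\alpha,\alpha)$. Taking $p=e^{i\lag k,x\rag}$ and $\psi=e^{i\lag j-k,x\rag}\varrho$ with $k\ne j$, we obtain
\[
|k|^2\,\hat\ell_j\bigl((z\varrho)'\bigr)=\lag k,j\rag\,\hat\ell_j(\varrho).
\]
For $j\ne0$, the choices $k=\pm2j$ give $\hat\ell_j(\varrho)=0$. For $j=0$, we get $\hat\ell_0((z\varrho)')=0$. Every smooth odd $\chi$ supported in $(-\alpha,\alpha)$ with $\int_0^\pi\chi=0$ equals $(z\varrho)'$ for $\varrho=z^{-1}\int_0^z\chi$. Hence $\ell$ is a multiple of $\ell_0$ on the functions supported in $|z|<\alpha$.

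Finally, choose $\alpha<\alpha_1<\alpha_2<\beta$. Applied to the layer $(\alpha_2,\beta)$, the above argument shows that $\ell$ is a multiple of $\ell_0$ in the region $|z|<\alpha_2$. The translation $z\mapsto z+\pi$ preserves $\VV$, commutes with $w$, $G$, and $\Pi$, and changes the sign of $\ell_0$. After this translation, the argument applied to the layer $(\alpha,\alpha_1)$ gives the same conclusion in the region $|z-\pi|<\pi-\alpha_1$. The two regions overlap and cover the torus. So the two multiples agree, and a partition of unity that is even in $z$ shows that $\ell$ is a multiple of $\ell_0$ on $\VV_2$.\qed

\end{document}
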